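# How far can an uncorrected return be corrected?

Claude

*Autonomous unpublished manuscript*

## Abstract

Osogami (2020) shows that, on a Markov reward process with one state, the correction in Boyan's LSTD(λ) removes all bias for a slight increase in variance. We determine what any correction can achieve with $n\ge2$ states, a trajectory of length $T$, and effective horizon $H=1/(1-\gamma)$. Under a variance limit $\sigma^2\ge1$, the least worst-case bias is exponentially small in $T/H+\sqrt{(T/H)\min\{T/n,\log\sigma\}}$, and this exponent is tight up to a factor polynomial in $n$. For fixed $n$, small bias thus needs order $\sqrt H$ steps, and that many suffice without any assumption of mixing or reversibility. The variance must then be exponential in $H/T$. Estimators that only reweight the rewards need order $H^{n/(n+2)}$ steps, which is also tight.

## 1 Introduction

A return observed for $T$ steps lacks its tail. LSTD(λ) of Boyan (2002) corrects for the tail, and Uncorrected LSTD(λ) of Osogami (2020) does not. Proposition 1 of the latter paper compares them on a process with a single state. There, Boyan's estimator is unbiased. The uncorrected estimator has bias of order $1/T$, and its variance is smaller by a factor $1+2\gamma H/T+o(1/T)$.

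We ask how much of this survives when the state can change and the correction may be any function of the trajectory. The bias is of particular interest, because it remains when estimates from independent trajectories are averaged.

Exact unbiasedness is lost already with two states. With more than $T$ states, no correction improves on the worst-case bias of the uncorrected return. In between, a correction can gain a square root. For fixed $n\ge3$, $\gamma\ge1/2$ and $\varepsilon\le1/10$, we obtain the following lengths.

| Estimators | Length needed for worst-case bias $\varepsilon$ |
|---|---|
| Those with variance at most 1, including the uncorrected return | $\Theta(H\log(1/\varepsilon))$ |
| Sums of rewards with fixed weights | $\Theta(H^{n/(n+2)}\log(1/\varepsilon))$ |
| All estimators | $\Theta(\sqrt H\log(1/\varepsilon))$ |

Our main result, Theorem 4, gives the whole tradeoff between the first and last rows.

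## 2 Related work

Besides Osogami (2020), the closest work is Metelli et al. (2023). They bound the bias of the truncated return and of a rescaled version, and both bounds are of order $\gamma^T$ in the worst case. Their lower bound concerns the estimation error and does not constrain the bias. Mannor et al. (2007) approximate the bias and variance of plug-in values. Grünewälder and Obermayer (2011) derive the optimal unbiased estimator from complete episodes, whose length is unbounded. Tang et al. (2021) extrapolate values between discount factors. To our knowledge, the least bias attainable from a trajectory of fixed length has not been determined.

Square-root acceleration of value iteration is known under conditions on the spectrum of the transition matrix (Goyal and Grand-Clément, 2023; Akian et al., 2022). These methods apply a univariate polynomial to the matrix. Theorem 5 shows that no such polynomial achieves the square root on all chains with three states. Theorem 3 achieves it on all chains by using polynomials in the individual entries.

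We borrow several techniques. The link between bias and polynomial approximation is standard (Paninski, 2003). Complex-analytic bounds on bias and variance appear in Polyanskiy et al. (2017), and Derumigny and Schmidt-Hieber (2023) prove unavoidable tradeoffs in other models. Conformal maps are a usual tool for matrix iterations (Driscoll et al., 1998).

Lemma 1 is a polynomial counterpart of variable-time amplitude amplification (Ambainis, 2012), with the $\ell_{2/3}$ cost found by Low and Su (2024). Our version finds its own schedule at constant overhead. Lemma 3 uses state elimination (McNaughton and Yamada, 1960) in a random order, as in Kyng and Sachdeva (2016), together with the depth analysis of randomized search trees (Seidel and Aragon, 1996).

## 3 Limits of correction

### 3.1 Settings

Consider a Markov reward process (MRP) on $\mathcal S=\{1,\dots,n\}$, where $n\ge2$. Given the past, $(r_{t+1},s_{t+1})\in[-1,1]\times\mathcal S$ has a distribution that depends only on $s_t$. Let $\mathbf P$ be the transition matrix and $R(s)$ the expected reward. For $0<\gamma<1$, put $\delta=1-\gamma=1/H$. The target is the normalized value of the initial state,
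$$v=\delta\sum_{t\ge0}\gamma^t\,\mathbb E[r_{t+1}]=\delta\,\big((\mathbf I-\gamma\mathbf P)^{-1}R\big)(s_0).$$

An estimator $\hat v$ is a function of $(s_0,r_1,s_1,\dots,r_T,s_T)$, where $T\ge1$. It may depend on $n$, $\gamma$ and $T$. Its *worst-case bias* is the supremum of $|\mathbb E\hat v-v|$ over all such MRPs and initial states. The uncorrected return $\delta\sum_{t<T}\gamma^tr_{t+1}$ has worst-case bias $\gamma^T$ and variance at most 1.

We write $C$ for absolute constants and $c_n,C_n$ for positive constants depending only on $n$. Their values may change between occurrences. All proofs are in Appendix A.

### 3.2 Lower bounds

**Theorem 1.** *Every estimator has worst-case bias at least*
$$\gamma^{T+1}\Big(1+\sqrt{1-\gamma^{n-1}}\Big)^{-2\lfloor T/(n-1)\rfloor}\ \ge\ \gamma^{T+1}\exp\Big(-2T\sqrt{\delta/(n-1)}\Big).$$
*If $n>T$, the worst-case bias is at least $\gamma^T$, so the uncorrected return is exactly optimal.*

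**Theorem 2.** *Let $\gamma\ge1/2$ and $\sigma\ge1$. An estimator whose variance is at most $\sigma^2$ on every MRP has worst-case bias at least*
$$\tfrac12\exp\Big(-14\sqrt{\delta T\,\big(8\delta T+\log(21\sigma)\big)}\Big).$$

Both theorems cover Boyan's, Uncorrected and Mixed LSTD(λ), with any features and regularization.

### 3.3 A correction that attains the square root

The entries of $\mathbf P$ cannot be sampled at will. A trajectory gives an unbiased estimate of a product of entries when that product is the probability of a walk from $s_0$. We therefore track the shapes of monomials as well as their degrees.

Regard a monomial in the entries of $\mathbf P$ as a directed multigraph. It is an *$(x,y)$-flow* if the out-degree minus the in-degree of each state $s$ is $\mathbb 1\{s=x\}-\mathbb 1\{s=y\}$. It is *balanced* if all these differences vanish. A polynomial has one of these properties if all its monomials do. The balanced polynomials form an algebra.

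Let $K$ be the set of substochastic $n\times n$ matrices. Our basic tool is an approximate reciprocal.

**Lemma 1.** *Let $a_0,\dots,a_m$ be polynomials with $\deg a_t\le2^t$ and $1=a_0\ge\dots\ge a_m>0$ on $K$. The algebra they generate contains a polynomial $q$ of degree at most $C2^m$ such that, on $K$,*
$$\frac{4^ma_m}{16000\big(\sum_{t\le m}(4^ta_t)^{1/3}\big)^3}\ \le\ a_mq\ \le\ 1 .$$

An *expansion* of a function $f$ on $K$ is an identity $f=\sum_{c\ge1}f_c$, where each $f_c$ is a polynomial of degree at most $c$ that is nonnegative on $K$. At a point where $f>0$, its *cost* is the random variable that equals $c$ with probability $f_c/f$. Adding expansions mixes their costs. Multiplying expansions adds independent costs.

For a nonnegative vector with sorted entries $x_{(1)}\ge x_{(2)}\ge\cdots$, let
$$\|\mathbf x\|=\sum_i\big(i^{1/3}-(i-1)^{1/3}\big)x_{(i)}=\int_0^\infty\#\{i:x_i\ge s\}^{1/3}\,ds. \tag{1}$$
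The weights decrease, so this function is convex and subadditive. It is also nondecreasing and at least $\max_ix_i$.

Write $X\preceq Y$ if $\mathbb E\phi(X)\le\mathbb E\phi(Y)$ for every nondecreasing convex $\phi$. This order is preserved by mixtures and by nondecreasing convex functions of independent variables.

**Lemma 2.** *Let $b<1$ on $K$ have an expansion. Then $1/(1-b)$ has an expansion in the algebra generated by the terms of $b$, whose cost $X$ satisfies*
$$X^{2/3}\preceq Z\,\Big(1+\big\|(c_1^{2/3},\dots,c_N^{2/3})\big\|\Big)$$
*at every point of $K$. Here $\Pr(N=i)=(1-b)b^i$, each $c_i$ is distributed as the cost of $b$, and $Z\ge1$ has a universal distribution with $\mathbb EZ^4<\infty$. These variables are independent.*

Lemma 2 lets us eliminate a state, paying roughly $\sqrt N$ for $N$ loops through it. Each use loses a constant factor, so eliminating all states could lose $C^n$. A random order avoids this, because each step of a walk is then affected by only $O(\log n)$ eliminations on average.

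For $U\subseteq\mathcal S$, let $\mathbf P_U$ be the principal submatrix and $\mathbf G_U=(\mathbf I-\gamma\mathbf P_U)^{-1}$.

**Lemma 3.** *For $x\in U$, the function $\mathbf G_U(x,x)$ has an expansion by balanced polynomials in $\mathbf P_U$ whose expected cost is at most $n^C\sqrt H$ everywhere on $K$.*

**Theorem 3.** *For all $n$, $T$ and $\gamma$, there is an estimator with $|\hat v|\le n^{7T}$ whose worst-case bias is at most*
$$2\exp\big(-T\sqrt\delta/n^C\big).$$

### 3.4 Bias-variance tradeoff

Let $B_T(\sigma)$ be the infimum of the worst-case bias over estimators whose variance never exceeds $\sigma^2$. Applying Theorem 3 to a subsampled trajectory yields the matching upper bound for every $\sigma\ge1$.

**Theorem 4.** *For $n\ge2$, $\gamma\ge1/2$ and $1\le\sigma\le\infty$,*
$$\tfrac13e^{-C\Lambda}\le B_T(\sigma)\le3e^{-\Lambda/n^C},\qquad\text{where }\ \Lambda=\delta T+\sqrt{\delta T\,\min\{T/n,\ \log\sigma\}}.$$

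Without a variance limit, the length needed for bias $\varepsilon\le1/10$ thus lies between constant multiples of
$$\min\{H,\sqrt{nH}\}\log(1/\varepsilon)\quad\text{and}\quad\min\{H,n^C\sqrt H\}\log(1/\varepsilon).$$
For fixed $n$ and $C_n\sqrt H\le T\le H/C$, the least variance that permits bias $1/10$ is $\exp(\Theta(H/T))$.

### 3.5 Fixed weights

With the constant feature used in Osogami's Proposition 1, both forms of LSTD(λ) are sums $\sum_{t<T}w_tr_{t+1}$ with deterministic weights. So are the two fixed-horizon estimators of Metelli et al. (2023). Let $B_T^{\rm lin}$ be the least worst-case bias of such a sum, with weights of any sign and size.

**Theorem 5.** *Let $n\ge3$, $\gamma\ge1/2$ and $\alpha=n/(n+2)$. Then*
$$\frac{\alpha\gamma}2\left(\frac{1-\delta^\alpha}{1+\delta^\alpha}\right)^{T-1}\le B_T^{\rm lin}\le C_n\exp(-c_nT\delta^\alpha).$$

## 4 Conclusion

A correction that is both exact and nearly free exists only for a single state. With more states, a correction can shorten the required trajectory from order $H$ to order $\sqrt H$, but no further, and it must pay exponentially in variance.

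We have not determined the exact power of $n$. The lower bound gives $\sqrt n$, while the exponent in our upper bound is very large. The estimator of Theorem 3 may also have exponentially many terms. It establishes what is possible and is not intended for practical use.

## A Proofs

The proofs follow the order of the statements in Section 3.

### A.1 Proof of Theorem 1

Let $k=n-1$, $m=\lfloor T/k\rfloor$ and $j=T+1-km\in\{1,\dots,k\}$. Arrange $k$ states with reward $1$ in a directed cycle. One transition of the cycle succeeds with probability $x$ and otherwise leads to an absorbing state with reward $-1$. The other transitions are deterministic. Choose $s_0$ so that the random transition is first attempted at the $j$-th step.

Absorption occurs at time $j+ki$ with probability $(1-x)x^i$. Hence
$$v=1-2\gamma^j\frac{1-x}{1-\gamma^kx}=\text{const}+\gamma^j\,\frac{a^2-1}{a-y},\qquad y=2x-1,\quad a=2\gamma^{-k}-1. \tag{2}$$
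The data contain at most $m$ attempts, so $\mathbb E\hat v$ is a polynomial in $y$ of degree at most $m$.

By Chebyshev's formula (Achieser, 1956), the least uniform error on $[-1,1]$ in approximating $(a^2-1)/(a-y)$ by such a polynomial is $(a+\sqrt{a^2-1})^{-m}$. Since
$$a+\sqrt{a^2-1}=\gamma^{-k}\Big(1+\sqrt{1-\gamma^k}\Big)^2,$$
the first bound follows. The second uses $1-\gamma^k\le k\delta$.

If $n>T$, take a deterministic path through $T$ states with reward $0$, ending in an absorbing state with reward $+1$ or $-1$. The two MRPs produce the same data and have values $\pm\gamma^T$. ∎

### A.2 Proof of Theorem 2

Let $\varepsilon$ be the worst-case bias and $\rho=8\delta+\log(21\sigma)/T$. We must show that $2\varepsilon\ge e^{-14T\sqrt{\delta\rho}}$. Theorem 1 and $\gamma\ge e^{-2\delta}$ give $2\varepsilon\ge e^{-4T\sqrt\delta}$. We may therefore assume $\rho\le1$ and $\varepsilon\le1/2$.

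Use the MRP in (2) with $k=j=1$, so that $v(x)=-1+2\delta/(1-\gamma x)$. The possible trajectories have probabilities $x^T$ and $x^i(1-x)$ for $0\le i<T$. Let $f(x)=\mathbb E\hat v$, which is a polynomial.

At $x_0=T/(T+1)$, we have $\mathbb E|\hat v|\le\sigma+2\le3\sigma$. Replacing $x_0$ by a complex $z$ with $|z-1|\le\rho$ multiplies the modulus of each probability by at most
$$(1+\rho)^T(1+1/T)^T\max\{1,2\rho T\}\le e^{1+2\rho T}.$$
Hence $|f(z)|\le3\sigma e^{1+2\rho T}$.

Put $z=1+\rho w^2$ and $w_0=\sqrt{\delta/(\gamma\rho)}\le1/2$. Then $v(z)=-1+2w_0^2/(w_0^2-w^2)$. The function
$$\Phi(w)=\big(f(z)-v(z)\big)\,\frac{w-w_0}{w+w_0}$$
is holomorphic on the half-disc $\{|w|\le1,\ \operatorname{Re}w\ge0\}$, and $\Phi(w_0)=1/2$. On the diameter we have $z\in[0,1]$, so $|\Phi|\le\varepsilon$. On the arc,
$$|\Phi|\le3\sigma e^{1+2\rho T}+2\le\tfrac12e^{3\rho T}.$$

The harmonic measure of the arc at $w_0$ is $\omega=\frac4\pi\arctan w_0\le0.6$. Since $\log|\Phi|$ is subharmonic, $1\le(2\varepsilon)^{1-\omega}e^{3\rho T\omega}$. Therefore
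$$\log\frac1{2\varepsilon}\le\frac{3\rho T\omega}{1-\omega}\le9.6\,\rho Tw_0\le14\,T\sqrt{\delta\rho}.\qquad∎$$

### A.3 Proof of Lemma 1

We describe a random procedure and take the expectation of its output. The procedure maintains a triple $(t,q,d)$, initially $(0,1,1)$, where $q$ is a polynomial. Put $g=a_tq$ and $\theta=d/2^t$. There are two moves:
$$\text{double: }(t,q,d)\to(t,\,4q(1-g),\,2d),\qquad\text{advance: }(t,q,d)\to(t+1,\,q,\,d+2^t).$$
Both preserve $\theta\ge1$, $\deg q+2^t\le d$, and $0\le g\le1$ on all of $K$.

At stage $t<m$, let $h=m-t$. As long as $\theta<h^2$, run the following test. Draw $128h^5$ independent Bernoulli variables with mean $g(\mathbf P)$. Double if their average is at most $1/(4\theta)$, and otherwise stop testing. When testing ends, advance. At $t=m$, output $q$.

**Degree.** There are finitely many sequences of outcomes, and each determines an output polynomial. A stage has at most $2h$ tests. The probability of a sequence is therefore a polynomial in the algebra, of degree at most
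$$\sum_{h\ge1}2h\cdot128h^5\cdot h^22^{m-h}\le C2^m.$$
After a doubling, $d<2h^22^{m-h}\le3\cdot2^m$, and the advances add less than $2^m$ in total. The expected output $\bar q$ is thus a polynomial of degree at most $C2^m$, and $0\le a_m\bar q\le1$ on $K$.

**Lower bound.** Fix $\mathbf P\in K$. Call a test wrong if it doubles when $\theta g>1/2$, or declines when $\theta g<1/8$. By Hoeffding's inequality, some test is wrong with probability at most $\sum_h2he^{-4h}<1/2$.

Suppose that no test is wrong. Let $W_t=4^ta_t$, and follow the potential
$$\Psi=(d^2/q)^{1/3}=(W_t\theta^2/g)^{1/3},$$
which starts at 1.

Before a doubling, $g\le\theta g\le1/2$. The doubling multiplies $\Psi$ by $(1-g)^{-1/3}\le1+g$, so it adds at most $\Psi g=W_t^{1/3}(\theta g)^{2/3}$. It also multiplies $\theta g$ by at least 4. All doublings in stage $t$ together therefore add at most $2W_t^{1/3}$.

An advance multiplies $\Psi$ by at most $1+1/\theta$. If $\theta\ge h^2$, this factor is at most $1+h^{-2}$. Otherwise a test has just declined, and the advance adds at most $\Psi/\theta=(W_t/(\theta g))^{1/3}\le2W_t^{1/3}$.

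Since $\prod_h(1+h^{-2})<4$ and $W_0=1$, the final potential is at most $20\sum_{t\le m}W_t^{1/3}$. The final $g$ is at least $W_m/\Psi^3$. This holds with probability at least $1/2$, so $\bar q$ satisfies the lemma. ∎

### A.4 Proof of Lemma 2

Let $u=1-b$ and $a_t=1-\sum_{c<2^t}b_c$, so that $a_0=1$ and $a_t\downarrow u$. Let
$$Y=1+\|(c_1^{2/3},\dots,c_N^{2/3})\|,\qquad N_t=\#\{i\le N:c_i\ge2^t\}.$$
Then $\Pr(N_t\ge i)=p_t^i$, where $p_t=1-u/a_t$. The mean of $N_t$ is $\nu_t=a_t/u-1$, which tends to 0. Define
$$\mu=\sum_{t:\,\nu_t\ge1}(4^t\nu_t)^{1/3}.$$

If $\nu_t\ge1$, then $\Pr(N_t\ge\nu_t)\ge(1+1/\nu_t)^{-2\nu_t}\ge e^{-2}$. The integral in (1) gives $Y\ge\frac13\sum_t4^{t/3}N_t^{1/3}$. Hence $\mu\le23\,\mathbb EY$. Writing $Y+\mu=\frac1{24}(24Y)+\frac{23}{24}(24\mu/23)$ and applying Jensen's inequality, we obtain
$$Y+\mu\preceq24Y. \tag{3}$$

Since $a_t\le2u\max\{1,\nu_t\}$, we have
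$$\sum_{t\le m}(4^ta_t)^{1/3}\le(2u)^{1/3}\big(3\cdot4^{m/3}+\mu\big).$$
The polynomial $q$ of Lemma 1 therefore has $a_mq$ bounded below by an absolute constant wherever $4^{m/3}\ge\mu$. Define the polynomial $q_m$ by $1-a_mq_m=(1-a_mq)^k$, for a large absolute integer $k$. Then $\deg q_m\le C2^m$ and $0\le a_mq_m\le1$ on $K$. Moreover, $a_mq_m\ge7/8$ wherever $4^{m/3}\ge\mu$.

Let
$$Q_{-1}=0,\qquad Q_m=Q_{m-1}+q_m(1-a_mQ_{m-1}).$$
We have $1-a_mQ_m=(1-a_mq_m)(1-a_mQ_{m-1})$. By induction, $Q_{m-1}\le Q_m\le1/a_m$ on $K$, and $\deg Q_m\le C2^m$. The error $e_m=1-uQ_m$ satisfies
$$e_m=(1-a_mq_m)\,e_{m-1}+a_mq_m\,p_m,\qquad e_{m-1}\ge p_m. \tag{4}$$

Let $M$ be the least $m\ge0$ with $4^{m/3}>Y+\mu$. Then $\Pr(M>m)\ge p_m$ for all $m$, and $\Pr(M>m)=1$ if $4^{m/3}<\mu$. Thus (4) implies, for every $m\ge0$,
$$e_m\le\tfrac18e_{m-1}+\tfrac78\Pr(M>m).$$
Let $J$ be independent with $\Pr(J=i)=\frac78\,8^{-i}$. Induction from $e_{-1}=1$ gives $e_m\le\Pr(M+J>m)$.

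In particular $e_m\to0$, so $1/u=\sum_m(Q_m-Q_{m-1})$. Assign cost $C2^m$ to the $m$-th term. Then $\Pr(X>C2^m)=e_m$, so $X^{2/3}$ is stochastically at most $C4^{J/3}(Y+\mu)$. By (3), we may take $Z=24C\,4^{J/3}$. Its fourth moment is finite because $4^{4/3}<8$. ∎

### A.5 Proof of Lemma 3

In this proof, write $n$ for $|U|$. It suffices to obtain the bound $(n+1)^C\sqrt H$. We construct an expansion for each ranking of $U$ and average over all rankings. Once a ranking is fixed, we name the states by their ranks.

**Elimination.** Give the edge $(y,z)$ weight $\gamma\mathbf P(y,z)$. Add a source with an edge of weight 1 into $x$, and a sink with an edge of weight 1 from $x$. For $y,z\notin\{1,\dots,j\}$, let $A^j_{yz}$ be the total weight of the walks of positive length from $y$ to $z$ whose interior lies in $\{1,\dots,j\}$. Then
$$A^j_{yz}=A^{j-1}_{yz}+A^{j-1}_{yj}\,\frac1{1-A^{j-1}_{jj}}\,A^{j-1}_{jz},\qquad A^n_{\rm source,\,sink}=\mathbf G_U(x,x). \tag{5}$$

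Expand each $A^0_{yz}$ with cost 1. Since $A^{j-1}_{jj}\le\gamma$, Lemma 2 and (5) give expansions of all $A^j_{yz}$. By induction, their terms are $(y,z)$-flows, with the source and sink read as $x$. The final expansion is therefore balanced.

**A bound on the cost.** Associate a tree with each word over $\{1,\dots,n\}$. The empty word is a leaf. Any other word is split at all occurrences of its largest letter $j$. Its root has label $j$, and its children are the trees of the pieces, including empty pieces. The leaves correspond to the gaps before, between and after the letters.

Give each leaf score 1. Give each internal node the score
$$4Z\,\|(\text{scores of its children})\|,$$
with an independent copy of $Z$ at each node. Let $\beta(\mathbf w)$ be the score of the root for the word $\mathbf w$.

Fix $\mathbf P\in K$. Draw a walk counted by $A^j_{yz}$ with probability proportional to its weight, and let $\mathbf w$ be its interior. We claim that
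$$(\text{cost of }A^j_{yz})^{2/3}\preceq\beta(\mathbf w). \tag{6}$$

This holds for $j=0$. In the inductive step, both sides are mixtures over the two terms of (5), with the same probabilities. The first term is covered by the induction hypothesis. In the second,
$$\mathbf w=\mathbf w_0\,j\,\mathbf w_1\,j\cdots j\,\mathbf w_{N+1},$$
with independent pieces and with $N$ as in Lemma 2. The cost is $c_0+X+c_{N+1}$, where $c_0$ and $c_{N+1}$ are the costs of the outer factors. Since all costs and $Z$ are at least 1,
$$(c_0+X+c_{N+1})^{2/3}\le c_0^{2/3}+X^{2/3}+c_{N+1}^{2/3}\preceq4Z\,\|(c_0^{2/3},\dots,c_{N+1}^{2/3})\|.$$
Given $N$ and $Z$, the induction hypothesis lets us replace each $c_i^{2/3}$ by $\beta(\mathbf w_i)$. This proves (6).

From now on, take $j=n$. Then $\mathbf w$ is a closed walk at $x$, and its distribution does not depend on the ranking.

Let the *type* of a leaf be the state immediately to its left. The leftmost leaf has a type of its own. Define $\beta_k$ in the same way as $\beta$, but with score 0 at leaves whose type is not $k$. By subadditivity, $\beta\le\sum_k\beta_k$.

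If $\mathbf x$ has at most $m$ nonzero entries, then $x_{(i)}\le i^{-1/4}\|\mathbf x\|_4$ gives
$$\|\mathbf x\|\le\sum_{i\le m}i^{-11/12}\,\|\mathbf x\|_4\le12\,m^{1/12}\|\mathbf x\|_4.$$
Apply this at every node, and put $\xi=48^4\,\mathbb EZ^4$. Given the word and the ranking, we obtain
$$\mathbb E_Z\,\beta_k^4\le\sum_{\ell\text{ of type }k}\xi^{D(\ell)}\,\Pi(\ell)^{1/3}. \tag{7}$$
Here $D(\ell)$ is the depth of the leaf $\ell$. The factor $\Pi(\ell)$ is the product, over its ancestors, of the number of children whose subtrees contain a leaf of type $k$.

**The depths.** Fix the word and a gap, and let the ranking be uniform. The ancestors of the gap have distinct labels. Each label is a record maximum when the word is read leftward or rightward from the gap.

In either direction, the $i$-th distinct letter is a record with probability $1/i$, independently over $i$. The number $L$ of records in one direction thus satisfies
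$$\mathbb E\,\xi^{3L}\le\prod_{i\le n}(1+\xi^3/i)\le(n+1)^{\xi^3}.$$
By the Cauchy–Schwarz inequality, $\mathbb E\,\xi^{3D(\ell)/2}\le(n+1)^{\xi^3}$.

Given that a state $k$ occurs in $\mathbf w$, the part from its first to its last occurrence is a closed walk at $k$, drawn in proportion to its weight. Its expected number of visits to $k$ is $\mathbf G_U(k,k)\le H$. Hence
$$\mathbb E\sum_{\ell\text{ of type }k}\xi^{3D(\ell)/2}\le(n+1)^{\xi^3}H. \tag{8}$$

**The products.** Now fix the ranking, and condition on the occurrence of $k$. Two consecutive leaves of type $k$ are separated by an excursion from $k$, including its final letter $k$. Their lowest common ancestor is labelled by the largest letter of that excursion.

Put $\Gamma_j=\mathbf G_{\{1,\dots,j\}}(k,k)$ for $j\ge k$, and $\Gamma_{k-1}=1$. Consider a random closed walk at $k$ within $\{1,\dots,j\}$. Removing the excursions that contain $j$ leaves $m_j$ pieces, where
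$$\Pr(m_j>i)=\eta_j^i,\qquad\eta_j=1-\Gamma_{j-1}/\Gamma_j.$$
Given $m_j$, the pieces are independent random closed walks at $k$ within $\{1,\dots,j-1\}$, or single letters if $j=k$. The sum of $\Pi(\ell)$ for the walk is $m_j$ times the total of the corresponding sums for its pieces. Its expectation at $j=n$ is therefore
$$\prod_{j=k}^n\mathbb E\,m_j^2=\prod_{j=k}^n\frac{1+\eta_j}{(1-\eta_j)^2}=\Gamma_n^2\prod_{j=k}^n(1+\eta_j).$$

For $j>k$, let $h_j$ be the probability that the killed chain with matrix $\gamma\mathbf P_U$, started at $k$, first leaves $\{1,\dots,j-1\}$ by entering $j$. Splitting walks at their first visit to $j$ gives
$$\Gamma_j-\Gamma_{j-1}=h_j\,\mathbf G_{\{1,\dots,j\}}(j,k)\le h_j\Gamma_j,$$
so $\eta_j\le h_j$.

Now let the ranking be uniform, conditioned on the state under consideration having rank $k$. Given the states of rank below $j$, the state of rank $j$ is uniform among $n-j+1$ candidates, whose exit probabilities sum to at most 1. The conditional mean of $\eta_j$ is thus at most $1/(n-j+1)$. With $\eta_k\le1$ and $\Gamma_n\le H$, we obtain
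$$\mathbb E\sum_{\ell\text{ of type }k}\Pi(\ell)\le2H^2\prod_{i=1}^{n-1}(1+1/i)=2nH^2. \tag{9}$$

Inequalities (8) and (9) also hold for the type of the leftmost leaf, for which $\Pi=1$. By (7) and Hölder's inequality,
$$\mathbb E\beta_k^4\le\big((n+1)^{\xi^3}H\big)^{2/3}\,(2nH^2)^{1/3}\le(n+1)^CH^{4/3}.$$
There are $n+1$ types. By (6), the averaged expansion has expected cost at most
$$\mathbb E\beta^{3/2}\le(\mathbb E\beta^4)^{3/8}\le(n+1)^C\sqrt H.\qquad∎$$

### A.6 Proof of Theorem 3

Let $D_U=\det(\mathbf I-\gamma\mathbf P_U)$, which is balanced. Cramer's rule gives $\mathbf G_U(x,x)=D_{U\setminus\{x\}}/D_U$. Hence $1/D_U$ is a product of at most $n$ functions covered by Lemma 3.

Multiply their expansions, and discard the terms whose cost exceeds twice the bound on the expected cost. By Markov's inequality, the remaining terms sum to a balanced polynomial $q_U$ in $\mathbf P_U$ with
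$$\tfrac12\le D_Uq_U\le1\ \text{ on }K,\qquad\deg q_U+n\le\kappa:=n^C\sqrt H.$$

Let $l=\lfloor T/(n\kappa)\rfloor$. If $l=0$, use $\hat v=0$. Otherwise, put
$$\tilde{\mathbf G}_U=\big(1-(1-D_Uq_U)^l\big)\mathbf G_U=\operatorname{adj}(\mathbf I-\gamma\mathbf P_U)\;q_U\sum_{i<l}(1-D_Uq_U)^i.$$
Its $(x,y)$ entry is an $(x,y)$-flow of degree at most $l\kappa-1$. On $K$, this entry lies between $(1-2^{-l})\mathbf G_U(x,y)$ and $\mathbf G_U(x,y)$.

Splitting a walk whenever it enters a new state gives
$$\delta\,\mathbf G_{\mathcal S}(s_0,y)=\delta\sum\Big(\prod_{i<k}\mathbf G_{U_i}(x_i,y_i)\,\gamma\mathbf P(y_i,x_{i+1})\Big)\,\mathbf G_{U_k}(x_k,y). \tag{10}$$
The sum is over $k\le n$, distinct states $x_1=s_0,x_2,\dots,x_k$, and states $y_i\in U_i=\{x_1,\dots,x_i\}$, subject to $y\in U_k$.

Let $f_y$ be the polynomial obtained by replacing each $\mathbf G$ on the right of (10) with $\tilde{\mathbf G}$. Then $\deg f_y\le nl\kappa-1\le T-1$, and on $K$,
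$$(1-2^{-l})^n\,\delta\,\mathbf G_{\mathcal S}(s_0,y)\le f_y\le\delta\,\mathbf G_{\mathcal S}(s_0,y). \tag{11}$$

Every monomial of $f_y$ is an $(s_0,y)$-flow on some $U_k$. It is connected on $U_k$, because an $(x_i,y_i)$-flow contains a path from $x_i$ to $y_i$. By Euler's theorem, the monomial is the probability of a walk from $s_0$ to $y$, of some length $t\le T-1$.

Choose one such walk for each monomial. In $\sum_yf_y$, replace that monomial of $f_y$ with
$$\mathbb 1\{(s_0,\dots,s_t)\text{ is the chosen walk}\}\;r_{t+1}.$$
The result is an estimator with $\mathbb E\hat v=\sum_yf_y(\mathbf P)R(y)$. By (11), its bias is at most
$$\min\{1,n2^{-l}\}\le\big(2n\,2^{-T/(n\kappa)}\big)^{1/\log_2(2n)}\le2\exp\big(-T\sqrt\delta/n^C\big).$$
This bound also covers $l=0$.

It remains to bound $|\hat v|$. On the box $[0,1/n]^{n\times n}\subset K$, we have $|f_y|\le1$. Expand $f_y$ in products of Chebyshev polynomials in the variables $2n\mathbf P(x,z)-1$. There are at most $(n^2+1)^{T-1}$ products, and by orthogonality each has a coefficient of modulus at most $2^{T-1}$. In the monomial basis, the absolute coefficients of each product sum to at most $(4n+2)^{T-1}$. Since $2(n^2+1)(4n+2)\le n^7$, summing over $y$ gives $|\hat v|\le n^{7T}$. ∎

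### A.7 Proof of Theorem 4

Theorem 1 gives
$$B_T(\sigma)\ge\tfrac12\exp\big(-2\delta T-3\sqrt{\delta T\cdot T/n}\big).$$
Theorem 2, together with $25\sqrt{\delta T}\le\frac13+469\,\delta T$, gives
$$B_T(\sigma)\ge\tfrac13\exp\big(-510\,\delta T-14\sqrt{\delta T\log\sigma}\big).$$
These two inequalities imply the lower bound.

For the upper bound, let
$$T'=\min\Big\{T,\Big\lfloor\frac{\log\sigma}{7\log n}\Big\rfloor\Big\},\qquad\Lambda'=\max\big\{\delta T,\sqrt{\delta TT'}\big\}.$$
If $T'\le\delta T$, the uncorrected return has bias at most $e^{-\Lambda'}$.

Otherwise, group the steps into blocks of length $k=\lfloor T/T'\rfloor$. The states $s_{ik}$ and the rewards
$$\frac\delta{1-\gamma^k}\sum_{t<k}\gamma^tr_{ik+t+1}\in[-1,1]$$
form an MRP with discount factor $\gamma^k$ and the same normalized value. Since $k\delta<1$, we have $1-\gamma^k\ge k\delta/2\ge\delta T/(4T')$. Apply Theorem 3 to $T'$ blocks. The resulting estimator satisfies $|\hat v|\le n^{7T'}\le\sigma$.

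In both cases, $B_T(\sigma)\le2\exp(-\Lambda'/(2n^C))$. Finally,
$$\Lambda\le\delta T+\sqrt{7\,\delta T\,(T'+1)\log n}\le4n(1+\Lambda'),$$
and the upper bound follows after enlarging $C$. ∎

### A.8 Proof of Theorem 5

Let $w(z)=\sum_{t<T}w_tz^t$, $y(z)=\delta/(1-\gamma z)$ and $z_0=1/\gamma$. The bias is $\big((w-y)(\mathbf P)R\big)(s_0)$.

**Lower bound.** Let $\varepsilon$ be the worst-case bias. Every $z$ in the convex hull of the $n$-th roots of unity is an eigenvalue of a circulant stochastic matrix, with eigenvector $(e^{2\pi is/n})_s$. Take for $R$ the real part of a suitable unimodular multiple of this vector. It follows that $|w-y|\le\varepsilon$ on this polygon.

Let $\mathcal L$ be the intersection of the discs of radius $|p|$ centered at $p$ and $\bar p$, where $p=e^{i\pi/n}/(2\cos\frac\pi n)$. It is a lens with vertices $0$ and $1$ and interior angle $\pi-2\pi/n$.

The polygon is defined by the inequalities $\operatorname{Re}(ze^{-i(2j+1)\pi/n})\le\cos\frac\pi n$. On the first disc, the left side is at most $|p|(1+\cos\frac{2\pi j}n)$, so the inequality holds for $j\not\equiv0\pmod n$. By symmetry, the second disc satisfies it for $j\equiv0$. Thus $\mathcal L$ lies in the polygon.

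The map $\zeta=(1-1/z)^\alpha$ sends the exterior of $\mathcal L$ onto the right half-plane, with $\infty\mapsto1$ and $z_0\mapsto\delta^\alpha$. Hence
$$\big(w(z)-y(z)\big)\,\frac{\zeta-\delta^\alpha}{\zeta+\delta^\alpha}\left(\frac{1-\zeta}{1+\zeta}\right)^{T-1}$$
is holomorphic on the exterior, including $\infty$, and has modulus at most $\varepsilon$ on the boundary. Its value at $z_0$ is the stated lower bound, so the maximum principle proves that bound.

**Upper bound.** Every eigenvalue of an $n\times n$ stochastic matrix satisfies
$$|\operatorname{Im}z|\le(1-\operatorname{Re}z)\cot(\pi/n)$$
(Dmitriev and Dynkin, 1946). Put $d=z_0-1\in[\delta,1]$. Intersect this wedge with $\{\operatorname{Re}z\ge-2\}$, and translate it by $d/2$ to obtain a triangle $\Delta$. All eigenvalues lie in $\Delta$, at distance at least $d/4$ from its boundary.

Let $\varphi$ map the exterior of $\Delta$ conformally onto the exterior of the unit disc, with $\varphi(\infty)=\infty$ and $\varphi'(\infty)>0$. Up to translation, $\Delta$ depends only on $n$, and its exterior angle at $1+d/2$ is $\pi/\alpha$. The Schwarz–Christoffel formula gives $\varphi(z_0)\ge1+c_nd^\alpha$. We can thus choose an integer $m\le C_n\delta^{-\alpha}$ with $\varphi(z_0)^m\ge5$.

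For a convex set, the Faber polynomial $F_m$ of degree $m$ satisfies $|F_m-\varphi^m|\le1$ on the closed exterior (Kővári and Pommerenke, 1967). Hence $\psi=F_m/F_m(z_0)$ has all its zeros in $\Delta$, and $|\psi|\le1/2$ there. Its coefficients are real by symmetry.

Since all zeros have real part at most $1+d/2$, the polynomial $\psi$ is convex on $[1+d/2,\infty)$. It follows that $\psi'(z_0)\ge1/d$. The polynomial
$$\chi(z)=\frac{1-\psi(z)}{\psi'(z_0)\,(z_0-z)}$$
therefore satisfies $\chi(z_0)=1$ and $|\chi|\le\frac32|y|$ on $\Delta$.

Let $j=\lfloor T/m\rfloor-2n$. If $j<0$, the zero weights satisfy the bound for a suitable $C_n$. Otherwise, put $g=\psi^j\chi^{2n}$ and $w=(1-g)\,y$, which is a polynomial of degree below $T$. The matrix $\mathbf Q=y(\mathbf P)$ is stochastic, so the bias is at most $\|g(\mathbf P)\|_\infty$. Cauchy's formula in the variable $y$ gives
$$g(\mathbf P)=\frac1{2\pi i}\oint_{y(\partial\Delta)}g(z(y))\,(y\mathbf I-\mathbf Q)^{-1}\,dy.$$

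The contour consists of three circular arcs within $|y|\le2$, so its length is bounded. For $z\in\partial\Delta$ and an eigenvalue $z'$,
$$|y(z)-y(z')|\ge\frac{|y(z)|\,|z-z'|}{|z_0-z|+|z-z'|}\ge\frac{|y(z)|^2}6.$$
Cramer's rule then gives $\|(y\mathbf I-\mathbf Q)^{-1}\|_\infty\le C_n|y|^{-2n}$ on the contour. The factor $\chi^{2n}$ cancels this growth, so
$$\|g(\mathbf P)\|_\infty\le C_n2^{-j}\le C_ne^{-c_nT\delta^\alpha}.\qquad∎$$
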